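# The Exact Asymptotic Sample Complexity of Best Arm Identification with Shifting Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Shifting Means model of Zierahn et al. (2026), an adversary adds a hidden common offset to the mean rewards of $K$ arms in every round. For means in $[-U,U]$ and $\sigma^2$-sub-Gaussian noise, the fixed-confidence sample complexity was known up to a constant factor, and only in the worst case. We determine its leading term exactly, for every gap vector and every closed class of reward distributions to which the adversary might confine itself. One strategy, Calibrated Evidence for Shifting Means (CSM), attains all these values without knowing the gaps or the class. Its guarantee is never worse than the previous one and can be better by an arbitrarily large factor, because for small gaps it pays for the actual reward variance in place of $\sigma^2+U^2$. We also evaluate the worst case for small gaps. It equals the complexity of a Gaussian bandit with variance $\sigma^2+U^2$ when $\sigma^2\gg U\Delta_{\max}$, and with variance $U^2/\pi^2$ when $\sigma^2\ll U\Delta_{\min}$.

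## 1 Introduction

In fixed-confidence Best Arm Identification (BAI), a learner samples from $K$ arms until it can name the one with the largest mean with error probability at most $\delta$. For stationary rewards the cost is known precisely. With Gaussian arms of variance $V$, best arm $a^*$ and gaps $\Delta$, the optimal expected number of samples is $(1+o(1))\,V\ln(1/\delta)/G(\Delta)$ (Garivier and Kaufmann, 2016). Here
$$
G(\Delta):=\max_{w}\min_{b\ne a^*}\frac{W_b\Delta_b^2}{2},\qquad W_b:=\frac{w_{a^*}w_b}{w_{a^*}+w_b},
$$
and $w$ ranges over probability vectors on the arms.

Many experiments are subject to trends that move all arms together. Zierahn et al. (2026) model them by an adversarial shift that preserves the gaps. Their algorithm ISM needs at most $(1+o(1))\ln(1/\delta)/D^*(\Delta)$ samples, for a rate $D^*$ that we recall in Section 3, and $1/D^*\le(\sigma^2+U^2)/G$. For small gaps, their lower bound argument gives the coefficient $(\sigma^2+(U-\Delta_{\max}/2)^2/\pi^2)/G$.

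This leaves two questions. What is the optimal coefficient? And must a learner pay for the full range $U$ when the shifts it meets are mild? We answer both.

**Contributions**

1. For each closed class $\mathcal C$ of one-round reward distributions we define a characteristic time $T^*(\mathcal C)$. CSM is $\delta$-correct on the whole model (Theorem 1). Against any adaptive adversary playing from $\mathcal C$, it needs at most $(T^*(\mathcal C)+o(1))\ln(1/\delta)$ samples, without being told $\mathcal C$ (Theorem 4).
2. We prove a lower bound with the same coefficient for every gap vector and every class (Theorem 8). It holds even against oblivious adversaries.
3. We show that always $T^*(\mathcal C)\le 1/D^*(\Delta)$. If the rewards have variance at most $V$, then $T^*(\mathcal C)\le(V+O(\Delta_{\max}))/G(\Delta)$ (Theorem 5).
4. We find the sharp worst-case constant for small gaps. It is $\sigma^2+U^2$ above the noise level $\sigma^2\asymp U\Delta_{\max}$ and $U^2/\pi^2$ below it (Theorem 11).
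5. We extend the exact characterisation to gaps that vary over time (Corollary 12).

**Limitations** The upper bound is asymptotic in $\delta$, and $U$ and $\sigma$ must be known. CSM solves a high-dimensional fixed-point problem in each round. It identifies the statistical limit but, unlike ISM, is not a practical algorithm.

**Related Work** The closest work is Zierahn et al. (2026), from which we take the model and the idea of accumulating evidence whose validity rests on the learner's randomisation. Common shifts also appear in semiparametric bandits (Krishnamurthy et al., 2018). There, Kim et al. (2025) give BAI guarantees, and Kim (2026) matches a lower bound up to logarithmic factors and an additive term. Exact constants for stationary BAI go back to Garivier and Kaufmann (2016), with a nonparametric version by Agrawal et al. (2020) and a game-theoretic one by Degenne et al. (2019).

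Brandão et al. (2020) and Modak et al. (2025) find exact exponents for testing between two convex sets of distributions on a finite alphabet against an adaptive adversary. Modak et al. (2023) add a controlled input. These works have two known hypotheses. We must reject a continuum of alternatives with one sampling rule while adapting to an unknown class.

Our construction uses three existing ideas. The first is the duality between the growth of e-values and KL projections (Grünwald et al., 2024). The second is responding to calibrated forecasts in order to exploit a restricted opponent, known as opportunistic approachability (Bernstein et al., 2014). The third is deterministic calibration by a fixed point (Kakade and Foster, 2008; Foster and Hart, 2021).

**Outline of the paper** Section 2 defines the model and $T^*$, and Section 3 shows where ISM loses. Section 4 develops CSM, and Section 5 gives the lower bounds. Section 6 treats time-varying gaps, and Section 7 concludes. Longer proofs are in the appendices.

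## 2 Setup and Notation

Fix $K\ge2$, $U>0$ and $\sigma>0$. Let $\mathcal S$ be the set of laws of real variables $\xi$ with $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$. These laws have mean zero, and $\mathcal S$ is convex and weakly compact.

A *profile* $P=(P_1,\dots,P_K)$ assigns a reward distribution to each arm. We give profiles the weak topology and write $P_af:=\int f\,dP_a$. For a compact set $\mathcal C$ of profiles, $\operatorname{mix}\mathcal C$ is the set of mixtures $\int P\,\mu(dP)$ over probability measures $\mu$ on $\mathcal C$. It is compact and equals the closed convex hull of $\mathcal C$.

Let $\Theta:=\{\theta\in[0,2U]^K:\min_a\theta_a=0\}$ be the set of gap vectors, ties included. The admissible shifts for $\theta$ form the interval $J(\theta):=[\max_a\theta_a-U,\,U]$. Define
$$
\mathcal E(\theta):=\big\{(\operatorname{Law}(u-\theta_a+\xi_a))_{a\in[K]}:\ u\in J(\theta),\ \operatorname{Law}(\xi_a)\in\mathcal S\big\},\qquad \mathcal P(\theta):=\operatorname{mix}\mathcal E(\theta).
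$$
We call the profiles in $\mathcal E(\theta)$ *elementary*.

In round $t$, the environment picks a profile $P^t$ and the learner picks weights $w_t$, both as functions of the history $H_{t-1}$. The learner draws $A_t\sim w_t$ and observes $X_t\sim P^t_{A_t}$. We write $\mathbb E_t$ for expectation given $H_{t-1}$.

**Assumption 1.** There is a $\Delta\in\Theta$ with a single zero entry, at $a^*$, such that $P^t\in\mathcal P(\Delta)$ for all $t$.

This is the assumption of Zierahn et al. (2026) with the latent shift integrated out. A learner with stopping time $\tau$ and recommendation $\tilde a$ is *$\delta$-correct* if $\mathbb P(\tau<\infty,\ \tilde a\ne a^*)\le\delta$ on every such instance.

A *class* is a nonempty closed set $\mathcal C\subseteq\mathcal P(\Delta)$. An instance *plays from* $\mathcal C$ if $P^t\in\operatorname{mix}\mathcal C$ for all $t$, so the adversary may both adapt and randomise. The class $\{P\}$ describes the stationary instance $P$, and $\mathcal P(\Delta)$ describes all instances with gaps $\Delta$. Gaussian noise with arbitrary shifts is an intermediate example.

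Let $\operatorname{Alt}(a):=\{\theta\in\Theta:\theta_b=0\text{ for some }b\ne a\}$, and let $\mathrm{KL}_w(P\|Q):=\sum_aw_a\mathrm{KL}(P_a\|Q_a)$. We define
$$
\Gamma(P):=\sup_{w}\ \inf_{\theta\in\operatorname{Alt}(a^*)}\ \inf_{Q\in\mathcal P(\theta)}\mathrm{KL}_w(P\|Q),\qquad T^*(\mathcal C):=\sup_{P\in\operatorname{mix}\mathcal C}\frac1{\Gamma(P)},\tag{1}
$$
where $w$ ranges over probability vectors with positive entries. The worst case for given gaps is $T^*(\Delta):=T^*(\mathcal P(\Delta))$.

The profile with every entry equal to $\sum_aw_aP_a$ lies in $\mathcal P(0)$, so $\Gamma\le\ln K$. Together with Theorem 5, this gives $0<T^*(\mathcal C)<\infty$.

By the *small-gap regime* we mean that $U$ and a vector $d\ge0$ with a single zero are fixed, $\Delta=\epsilon d$, and $\epsilon\to0$. The noise level $\sigma$ may depend on $\epsilon$.

## 3 Affine Evidence Falls Short

ISM compares $a^*$ with $b$ through
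$$
z_b=\frac{\mathbb 1[A=a^*]}{w_{a^*}}(\lambda_bX-\alpha_b)+\frac{\mathbb 1[A=b]}{w_b}(-\lambda_bX-\beta_b),\tag{2}
$$
subject to $\mathbb Ee^{z_b}\le1$ whenever $b$ is at least as good as $a^*$. Its rate $D^*(\Delta)$ is the maximum of $\min_b(\lambda_b\Delta_b-\alpha_b-\beta_b)$ over the weights and parameters. In proving their interpretable bound, Zierahn et al. show that
$$
1/D^*(\Delta)\ge(\sigma^2+0.93\,U^2)/G(\Delta)\quad\text{if }\Delta_{\max}\le0.46\,U.\tag{3}
$$
The drift of (2) depends only on the gaps. The guarantee therefore charges for $U^2$ even when the means never move.

Affine evidence also loses in the worst case. For illustration, take two arms, $\sigma=0$, and a gap $\Delta_2$ just above $U$. By convexity and symmetry, $D^*=\max_\lambda\{\lambda\Delta_2-\ln\cosh(2\lambda U)\}\approx0.131$.

Now sample uniformly, and vote for the sampled arm if its reward is positive and for the other arm otherwise. In any noiseless instance, the worse arm gets the vote with conditional probability at most $1/2$. So it is $\delta$-correct to stop if the first $\lceil\log_2(1/\delta)\rceil$ votes agree. When the gap exceeds $U$ they always agree, which gives the rate $\ln2\approx0.693$.

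Nonlinear evidence brings a new difficulty. Its drift depends on the whole profile $P^t$, which need not converge, so there is no fixed quantity to estimate and plug in. We use calibrated forecasts instead.

## 4 Design and Sample Complexity Analysis of the CSM Strategy

### 4.1 The CSM Stopping and Recommendation Rules

A *score* is a vector $f=(f_1,\dots,f_K)$ of continuous, compactly supported, piecewise linear functions on $\mathbb R$, with finitely many rational knots and rational values at the knots. Let
$$
\Phi(w,f,\theta):=\max_{Q\in\mathcal P(\theta)}\sum_aw_a\,Q_ae^{f_a}.
$$

A *plan* $v$ consists of positive weights $w^v$ and, for each $\theta\in\Theta$, a score $f^{v,\theta}$ from a finite list. In round $t$ the learner picks a predictable probability vector $\pi_t$ over finitely many plans and samples from $w_t:=\sum_v\pi_{t,v}w^v$. The evidence against $\theta$ is
$$
z_t(\theta):=\sum_v\pi_{t,v}\left(\frac{w^v_{A_t}}{w_{t,A_t}}f^{v,\theta}_{A_t}(X_t)+1-\Phi(w^v,f^{v,\theta},\theta)\right),\qquad Z_t(\theta):=\sum_{s\le t}z_s(\theta).\tag{4}
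$$
We stop at
$$
\tau:=\inf\Big\{t:\ \max_a\inf_{\theta\in\operatorname{Alt}(a)}Z_t(\theta)\ge\ln\tfrac1\delta\Big\}\tag{5}
$$
and recommend a maximising arm.

**Theorem 1.** *For every predictable choice of $(\pi_t)$, this learner is $\delta$-correct.*

*Proof.* Let $\bar\Phi:=\sum_v\pi_{t,v}\Phi(w^v,f^{v,\Delta},\Delta)$. For each arm $a$, the numbers $\pi_{t,v}w^v_a/w_{t,a}$ sum to one over $v$. Jensen's inequality and $P^t\in\mathcal P(\Delta)$ give
$$
\mathbb E_te^{z_t(\Delta)}\le e^{1-\bar\Phi}\sum_v\pi_{t,v}\sum_aw^v_a\,P^t_ae^{f^{v,\Delta}_a}\le e^{1-\bar\Phi}\,\bar\Phi\le1.
$$
If $\tilde a\ne a^*$, then $\Delta\in\operatorname{Alt}(\tilde a)$, so the supermartingale $e^{Z_t(\Delta)}$ has reached $1/\delta$. By Ville's inequality this has probability at most $\delta$. ∎

### 4.2 The Oracle Plan for a Known Profile

Enumerate the scores, beginning with $f=0$, and let $\mathcal F_n$ contain the first $n$. At *resolution* $n$, a profile is summarised by
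$$
\phi(P):=(P_af_a)_{a\in[K],\,f\in\mathcal F_n}\in\mathbb R^{Kn}.
$$
For $p\in\mathbb R^{Kn}$, define
$$
g_n(p,w,\theta):=\max_{f\in\mathcal F_n}\Big\{\sum_aw_ap_{a,f}+1-\Phi(w,f,\theta)\Big\},
$$
$$
\Gamma_{n,a}(p):=\max_{w:\ \min_bw_b\ge1/(Kn)}\ \min_{\theta\in\operatorname{Alt}(a)}g_n(p,w,\theta).
$$
Both functions are nonnegative, and both are 1-Lipschitz in $p$ for the maximum norm.

The *oracle plan* for $p$ selects an arm $a^p$ maximising $\Gamma_{n,a}(p)$, weights $w^p$ attaining $\Gamma_{n,a^p}(p)$, and for every $\theta\in\Theta$ a score $f^{p,\theta}$ attaining $g_n(p,w^p,\theta)$. The next lemma, proved in Appendix A, shows that the discretisation loses nothing in the limit.

**Lemma 2.** *For every class $\mathcal C$, the numbers $\gamma_n:=\min_{P\in\operatorname{mix}\mathcal C}\Gamma_{n,a^*}(\phi(P))$ increase to $1/T^*(\mathcal C)$.*

### 4.3 The CSM Sampling Rule for Unknown Profiles

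Let $M_n$ be the least positive integer that bounds all scores in $\mathcal F_n$ in absolute value. Forecasts take values in the box $\mathcal K_n:=[-M_n,M_n]^{Kn}$. We use one oracle plan for each point $v$ of the grid $\mathcal V_n:=\mathcal K_n\cap(\mathbb Z/n)^{Kn}$. The tent functions
$$
\pi_v(p):=\prod_i(1-n|p_i-v_i|)_+
$$
are continuous, sum to one on $\mathcal K_n$, and vanish unless $\|p-v\|_\infty\le1/n$. Given a forecast $p_t$, we set $\pi_{t,v}:=\pi_v(p_t)$.

The forecast is compared with the importance-weighted vector
$$
y_{t,a,f}:=\mathbb 1[A_t=a]\,f_a(X_t)/w_{t,a},
$$
which satisfies $\mathbb E_ty_t=\phi(P^t)\in\mathcal K_n$. For each grid point we keep a residual $S_v$, the running sum of $\pi_{s,v}(y_s-p_s)$. We choose $p_t\in\mathcal K_n$ such that
$$
\Big\langle\sum_v\pi_v(p_t)S_v,\ x-p_t\Big\rangle\le0\quad\text{for all }x\in\mathcal K_n.\tag{6}
$$
A solution exists by Brouwer's theorem, applied to the map that sends $p$ to the Euclidean projection of $p+\sum_v\pi_v(p)S_v$ onto $\mathcal K_n$.

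We take the lexicographically smallest solution, which is a measurable choice. The infima in (5) are also measurable, since they are infima of uniformly Lipschitz functions of the finitely many quantities $\pi_{s,v}$ and $\pi_{s,v}y_s$.

Finally, the resolution grows slowly. Put
$$
c_n:=10(Kn)^{3/2}M_n\sqrt{|\mathcal V_n|},\qquad n_j:=\max\{n:c_n\le c_1j^{1/4}\},
$$
so that $n_j\to\infty$.

> **Algorithm 1: Calibrated Evidence for Shifting Means (CSM)**
>
> **Input:** $\delta$, $U$, $\sigma$.
>
> For each block $j=1,2,\dots$, set $n=n_j$, reset $S_v=0$ for all $v\in\mathcal V_n$, and play $j$ rounds as follows.
> 1. Find $p_t$ from (6) and set $\pi_{t,v}=\pi_v(p_t)$.
> 2. Draw $A_t\sim\sum_v\pi_{t,v}w^v$ and observe $X_t$.
> 3. Add $\pi_{t,v}(y_t-p_t)$ to each $S_v$, and update the evidence (4).
> 4. If the condition in (5) holds, stop and recommend $\tilde a$.

The evidence is never reset. Let $Y_j:=\inf_{\theta\in\operatorname{Alt}(a^*)}\sum_{t\in\text{block }j}z_t(\theta)$ be the smallest gain in block $j$ against any alternative.

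**Lemma 3.** *If the instance plays from $\mathcal C$, then, with $n=n_j$,*
$$
\mathbb E[Y_j\mid\text{earlier blocks}]\ge j\,(\gamma_n-3/n)-c_n\sqrt j.
$$

The reason is that calibration makes each grid point a good summary of the average profile over the rounds in which its plan was used, and that average lies in $\operatorname{mix}\mathcal C$. Summing over blocks gives our main result. Both proofs are in Appendix B.

**Theorem 4.** *For every $\Delta$ and every class $\mathcal C\subseteq\mathcal P(\Delta)$, CSM satisfies*
$$
\limsup_{\delta\to0}\ \sup_{\text{instances playing from }\mathcal C}\ \frac{\mathbb E[\tau]}{\ln(1/\delta)}\le T^*(\mathcal C).
$$

### 4.4 Interpretable Bounds

We now compare $T^*$ with $1/D^*$. The proofs are in Appendix C.

**Theorem 5.** *Every class $\mathcal C\subseteq\mathcal P(\Delta)$ satisfies $T^*(\mathcal C)\le1/D^*(\Delta)$ and $T^*(\mathcal C)\le(\sigma^2+U^2)/G(\Delta)$. If $V>0$ bounds the variance of every arm of every profile in $\operatorname{mix}\mathcal C$, then also*
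$$
T^*(\mathcal C)\le\frac1{G(\Delta)}\left(V+\frac{6(U+\sigma)^3\Delta_{\max}}{V}\right).
$$

Suppose, for example, that the shifts stay in an unknown interval of length $2r$ and that the noise has variance at most $s^2$. Then we may take $V=r^2+s^2$. For fixed $\sigma$ and small gaps, (3) shows that the guarantee improves by a factor of at least $(1-o(1))(\sigma^2+0.93U^2)/V$, which can be arbitrarily large.

On a stationary Gaussian bandit of variance $V$, the bound approaches $V/G(\Delta)$. This is the optimal cost for a learner that knows there are no shifts.

When the noise is low, the worst case improves as well.

**Lemma 6.** *In the small-gap regime with $\sigma^2/\epsilon\to0$, we have $\limsup G(\Delta)T^*(\Delta)\le U^2/\pi^2$.*

## 5 Lower Bounds

The alternatives in (1) include ties, on which $\delta$-correctness makes no demand. A tie cannot be broken by translating an arm, because the noise may be discrete and the means may sit at $\pm U$. We therefore need the following approximation. The proofs for this section are in Appendix D.

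**Lemma 7.** *Let $Q\in\mathcal P(\theta)$ with $\theta_b=0$, and let $\eta\in(0,1)$. There are a $\theta'\in\Theta$ whose only zero is at $b$ and a $Q'\in\mathcal P(\theta')$ with $\max_a\mathrm{TV}(Q_a,Q'_a)\le3\eta$.*

A change of measure then matches Theorem 4. Write $\mathrm{kl}$ for the Bernoulli divergence.

**Theorem 8.** *Let $\delta<1/2$. For every $\delta$-correct learner and every class $\mathcal C$,*
$$
\sup\mathbb E[\tau]\ge T^*(\mathcal C)\,\mathrm{kl}(1-\delta,\delta),
$$
*where the supremum is over deterministic sequences $P^1,P^2,\dots\in\mathcal C$.*

Since $\mathrm{kl}(1-\delta,\delta)\sim\ln(1/\delta)$, CSM is asymptotically optimal on every class simultaneously. In particular, it is instance-optimal on every stationary instance and minimax optimal for every gap vector.

To evaluate the worst case we need hard profiles. The first construction puts nearly all the mass of the shift close to $\pm U$. It uses a small part of the noise budget to turn a change of mean into a transfer of mass between the two endpoints.

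**Lemma 9.** *Let $m\ge2$ be an integer with $s:=2U/m\le\sigma$ and $\eta:=2m^2\Delta_{\max}/U\le1/4$. Then*
$$
G(\Delta)T^*(\Delta)\ge\sigma^2-s^2+(1-3\eta)U^2.
$$

The second construction uses the raised cosine shifts of Zierahn et al. (2026). We pair them with a different alternative, so that the bound is uniform in $\sigma$.

**Lemma 10.** *In the small-gap regime, $\liminf G(\Delta)T^*(\Delta)\ge U^2/\pi^2$, however $\sigma$ depends on $\epsilon$.*

**Theorem 11.** *In the small-gap regime,*
$$
T^*(\Delta)\sim\frac{\sigma^2+U^2}{G(\Delta)}\quad\text{if }\frac{\sigma^2}{\epsilon}\to\infty,\qquad\qquad T^*(\Delta)\sim\frac{U^2}{\pi^2G(\Delta)}\quad\text{if }\frac{\sigma^2}{\epsilon}\to0.
$$

*Proof.* For the first claim, use Theorem 5 and Lemma 9 with $m=\lceil2U/\sigma+\epsilon^{-1/4}\rceil$. This choice gives $s\le\sigma$, $s\to0$ and $\eta\to0$. The second claim combines Lemmas 6 and 10. ∎

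So for fixed $\sigma$, ISM is minimax optimal in the limit of small gaps, although it is not instance-optimal. In the low-noise case, (3) shows that its guarantee exceeds even the minimax value by a factor of more than nine.

## 6 Time-Varying Gaps

ISM remains correct when only the identity of the best arm is fixed, and Zierahn et al. leave the sample complexity of that model open. Our characterisation carries over to it.

Allow $P^t\in\mathcal P(\Delta^t)$, where the gap vectors $\Delta^t$ are predictable and have their only zero at $a^*$. Require $\delta$-correctness on all such instances. In (1) and in CSM, replace $\Theta$ by $[K]$, $\operatorname{Alt}(a)$ by $[K]\setminus\{a\}$, and the sets $\mathcal P(\theta)$ by
$$
\mathcal Q_b:=\operatorname{mix}\bigcup_{\theta\in\Theta:\ \theta_b=0}\mathcal E(\theta),\qquad b\in[K].
$$

**Corollary 12.** *With these changes, Theorems 1, 4 and 8 hold for every nonempty compact set $\mathcal C$ of admissible profiles with unique best arm $a^*$. In particular, if $\Delta^t\ge\underline\Delta$ entrywise for all $t$, where $\underline\Delta$ is unknown and has a single zero, then*
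$$
\limsup_{\delta\to0}\frac{\mathbb E[\tau]}{\ln(1/\delta)}\le\frac{\sigma^2+U^2}{G(\underline\Delta)}.
$$

*Proof.* The proofs of Theorems 1 and 4 use the following properties of the model:

- each $\mathcal P(\theta)$ is compact and convex;
- $\Phi$ is continuous in $(w,\theta)$, and each $\operatorname{Alt}(a)$ is compact;
- the true index lies in $\operatorname{Alt}(a)$ for all $a\ne a^*$, and its set contains $\operatorname{mix}\mathcal C$;
- $0<T^*(\mathcal C)<\infty$.

The first three hold with true index $a^*$, and $\Gamma\le\ln K$ as before. The proof of the second bound in Theorem 5 uses only the means of $P$, the order of the means of $Q$, and the fact that each $Q_a$ is $(\sigma^2+U^2)$-sub-Gaussian. Since $G$ is monotone, it gives $T^*(\mathcal C)\le(\sigma^2+U^2)/G(\underline\Delta)$ whenever the gaps in $\mathcal C$ are at least $\underline\Delta$. By compactness some such $\underline\Delta$ exists, which gives the fourth property. The last claim follows by letting $\mathcal C$ consist of all elementary profiles with gaps at least $\underline\Delta$.

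For Theorem 8, the proof of Lemma 7 treats each elementary component separately. It therefore approximates any $Q\in\mathcal Q_b$ by a mixture $Q'$ of elementary profiles with unique best arm $b$. The stationary environments $Q'$ and $P\in\operatorname{mix}\mathcal C$ are averages of admissible instances, so the learner errs on them with probability at most $\delta$. The rest of the proof is unchanged. ∎

## 7 Discussion & Conclusion

The asymptotic sample complexity of Shifting Means is $T^*(\mathcal C)\ln(1/\delta)$, and one learner attains it for all classes. To first order, an adaptive adversary is exactly as hard as the worst stationary mixture of the profiles available to it. The learner loses nothing by not knowing which profiles those are.

We do not know whether $T^*$ can be attained efficiently, or how large the optimal lower-order term is. An explicit evaluation of (1) at the transition $\sigma^2\asymp U\Delta_{\max}$ also remains open.

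## A Upper Bound – Known Profile – Details

We use three standard facts.

**(F1)** For probability measures $p,q$ on $\mathbb R$ and every $p$-integrable $f$,
$$
\mathrm{KL}(p\|q)\ge pf+1-qe^f.
$$
The supremum of the right side over bounded continuous $f$ equals $\mathrm{KL}(p\|q)$. This is the Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3), after optimising an additive constant in $f$. By dominated convergence, compactly supported continuous $f$ suffice.

**(F2)** Let $\mathcal X$ and $\mathcal Y$ be convex subsets of topological vector spaces, with $\mathcal X$ compact. If a real function $h$ is continuous and convex in $x$, and continuous and concave in $y$, then $\min_x\sup_yh=\sup_y\min_xh$ (Sion, 1958).

**(F3)** If continuous functions $h_n$ increase pointwise to $h$ on a compact space, then $\min h_n\uparrow\inf h$. Indeed, for $c<\inf h$ the increasing open sets $\{h_n>c\}$ cover the space, so one of them is the whole space.

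**Proof of Lemma 2.** The maximum defining $\Phi$ is attained at an elementary profile. Hence
$$
\Phi(w,f,\theta)=\max_{u\in J(\theta)}\sum_aw_a\max_{\operatorname{Law}(\xi)\in\mathcal S}\mathbb Ee^{f_a(u-\theta_a+\xi)}.
$$
Each $e^{f_a}$ is bounded and Lipschitz, and the endpoints of $J(\theta)$ are continuous in $\theta$. So $\Phi$ and $g_n$ are continuous in $(w,\theta)$, and the extrema in Section 4.2 are attained.

Fix $P$, positive weights $w$, and $\theta$. Apply (F2) to
$$
(Q,f)\mapsto\sum_aw_a\big(P_af_a+1-Q_ae^{f_a}\big)
$$
on $\mathcal P(\theta)\times C_c(\mathbb R)^K$, with the uniform norm on the second factor. By (F1), the min–sup value is $\min_Q\mathrm{KL}_w(P\|Q)$. Scores are dense in $C_c(\mathbb R)^K$, and the minimum over $Q$ is continuous in $f$. Therefore
$$
g_n(\phi(P),w,\theta)\ \uparrow\ \min_{Q\in\mathcal P(\theta)}\mathrm{KL}_w(P\|Q).
$$

By (F3), this convergence survives minimisation over $\theta\in\operatorname{Alt}(a^*)$. Every positive $w$ is feasible for large $n$, so $\Gamma_{n,a^*}(\phi(P))\uparrow\Gamma(P)$. These functions are continuous in $P$. A second application of (F3), on $\operatorname{mix}\mathcal C$, finishes the proof. ∎

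## B CSM Sample Complexity Analysis

In this appendix the sampling rule is run forever, regardless of $\tau$.

**Proof of Lemma 3.** We condition on the earlier blocks. Sums over $t$ run over block $j$, and $S_v$ denotes the residual at the end of the block.

*Step 1: a plan is good when its grid point is accurate.* We claim that for all $v\in\mathcal V_n$, $P\in\operatorname{mix}\mathcal C$ and $\theta\in\operatorname{Alt}(a^*)$,
$$
g_n(v,w^v,\theta)\ge\gamma_n-2\|v-\phi(P)\|_\infty.\tag{7}
$$
Write $r:=\|v-\phi(P)\|_\infty$. Then $\Gamma_{n,a^v}(v)\ge\Gamma_{n,a^*}(v)\ge\gamma_n-r$. This proves (7) if $a^v=a^*$.

Otherwise $\Delta\in\operatorname{Alt}(a^v)$, and so
$$
\gamma_n-r\le g_n(v,w^v,\Delta)\le g_n(\phi(P),w^v,\Delta)+r\le r.
$$
The last step uses $P\in\mathcal P(\Delta)$ and $1+x\le e^x$. Thus $\gamma_n-2r\le0$, and (7) follows from $g_n\ge0$.

*Step 2: a pathwise bound.* Put
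$$
N_v:=\sum_t\pi_{t,v},\qquad R_v:=\sum_t\pi_{t,v}\big(y_t-\phi(P^t)\big).
$$
For $N_v>0$, let $\bar y_v$ and $\bar P^v$ be the averages of $y_t$ and $P^t$ with weights $\pi_{t,v}/N_v$. Then $\bar P^v\in\operatorname{mix}\mathcal C$, and
$$
N_v\|\bar y_v-v\|_\infty\le\|S_v\|_2+N_v/n,\qquad N_v\|\bar y_v-\phi(\bar P^v)\|_\infty\le\|R_v\|_2.
$$
By (4), (7) and $\sum_vN_v=j$, every $\theta\in\operatorname{Alt}(a^*)$ satisfies
$$
\begin{aligned}
\sum_tz_t(\theta)&=\sum_vN_v\Big(\sum_aw^v_a\,(\bar y_v)_{a,f^{v,\theta}}+1-\Phi(w^v,f^{v,\theta},\theta)\Big)\\
&\ge\sum_vN_v\big(g_n(v,w^v,\theta)-\|\bar y_v-v\|_\infty\big)\\
&\ge j(\gamma_n-3/n)-\sum_v\big(3\|S_v\|_2+2\|R_v\|_2\big).
\end{aligned}
$$
The last line does not depend on $\theta$, so it is a lower bound on $Y_j$.

*Step 3: the residuals are small.* Since $w_{t,a}\ge1/(Kn)$, we have $\|y_t-p\|_2\le L:=2(Kn)^{3/2}M_n$ for all $p\in\mathcal K_n$.

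In round $t$, the sum of squared residual norms increases by at most $L^2$ plus twice the inner product in (6) evaluated at $x=y_t$. This inner product has nonpositive conditional mean, because $\mathbb E_ty_t\in\mathcal K_n$. Hence $\mathbb E\sum_v\|S_v\|_2^2\le jL^2$.

The same bound holds for the $R_v$, whose increments are martingale differences. By Cauchy–Schwarz,
$$
\mathbb E\sum_v\big(3\|S_v\|_2+2\|R_v\|_2\big)\le5L\sqrt{|\mathcal V_n|\,j}=c_n\sqrt j.\qquad∎
$$

**Proof of Theorem 4.** Let $\gamma:=1/T^*(\mathcal C)$ and $\ell:=\ln(1/\delta)$. By Lemmas 2 and 3 and the choice of $n_j$,
$$
\mathbb E[Y_j\mid\text{earlier blocks}]\ge j(\gamma-\varepsilon_j),\qquad\varepsilon_j:=\gamma-\gamma_{n_j}+3/n_j+c_1j^{-1/4}\to0.
$$
Each $Y_j$ is bounded, and $Y_j\le j(M_{n_j}+1)\le c_1j^{5/4}$.

Let $N$ be the first $k$ with $\sum_{j\le k}Y_j\ge\ell$, and let $t_k:=k(k+1)/2$ be the last round of block $k$. An infimum of sums is at least the sum of the infima, so $\tau\le t_N$.

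For the bounded stopping time $N':=\min\{N,m\}$, optional stopping gives
$$
\mathbb E\sum_{j\le N'}j(\gamma-\varepsilon_j)\le\mathbb E\sum_{j\le N'}Y_j\le\ell+c_1\mathbb E\big[(N')^{5/4}\big].
$$
Fix $\eta\in(0,\gamma)$. There is a constant $C_\eta$ such that $\sum_{j\le k}j\varepsilon_j+c_1k^{5/4}\le\eta t_k+C_\eta$ for all $k$. It depends on $\mathcal C$, but not on $\delta$ or the instance. Hence $(\gamma-\eta)\,\mathbb E[t_{N'}]\le\ell+C_\eta$. Letting $m\to\infty$ yields
$$
\mathbb E[\tau]\le\frac{\ell+C_\eta}{\gamma-\eta}.
$$
Divide by $\ell$, let $\delta\to0$, and then let $\eta\to0$. ∎

## C Upper Bound – Interpretable Bounds – Details

Throughout, $P\in\mathcal P(\Delta)$ and $Q\in\mathcal P(\theta)$, where $\theta_b=0$ for some $b\ne a^*$.

**Proof of Theorem 5.** *First bound.* Take the optimal weights and parameters in (2). Then $\mathbb E_Pz_b\ge D^*$ and $\mathbb E_Qe^{z_b}\le1$. Applying (F1) to each arm gives $\mathrm{KL}_w(P\|Q)\ge D^*$.

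*A reduction.* For the other two bounds, let $w$ attain $G(\Delta)$. Let $\mu_a$ and $\mu'_a$ be the means of $P_a$ and $Q_a$. Put $e_a:=\mu_a-\mu'_a$ and $r_a:=\min\{|e_a|,\Delta_{\max}\}$.

Since $e_{a^*}-e_b\ge\Delta_b$, we have $r_{a^*}+r_b\ge\Delta_b$, and so $w_{a^*}r_{a^*}^2+w_br_b^2\ge W_b\Delta_b^2$. To prove $\Gamma(P)\ge G(\Delta)/V'$, it therefore suffices to show
$$
\mathrm{KL}(P_a\|Q_a)\ge\frac{r_a^2}{2V'}\quad\text{for every }a.\tag{8}
$$

*Second bound.* Let $V':=\sigma^2+U^2$. By Hoeffding's lemma, $Q_a$ is $V'$-sub-Gaussian about its mean. Then (F1) with $f(x)=e_a(x-\mu'_a)/V'-e_a^2/(2V')$ gives (8).

*Third bound.* We use the inequality
$$
e^{y-y^2/2}\le1+y+|y|^3/3.
$$
For $y\ge0$ it follows from $y-y^2/2\le\ln(1+y)$. For $y=-x<0$, the function $k(x)=e^{-x-x^2/2}$ has $k(0)=1$, $k'(0)=-1$ and $k''(x)=(2x+x^2)k(x)\le2x$. Integrating twice proves it.

Every law in $\mathcal S$ has fourth moment at most $16\sigma^4$. By Minkowski's inequality, $Q_a|x-\mu_a|^3\le8(U+\sigma)^3$.

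Let $V':=V+6(U+\sigma)^3\Delta_{\max}/V$. Apply (F1) to $f=y-y^2/2$ with $y=\operatorname{sign}(e_a)\,r_a(x-\mu_a)/V'$. This gives
$$
\mathrm{KL}(P_a\|Q_a)\ge\frac{r_a^2}{V'}-\frac{r_a^2V}{2V'^2}-\frac{8(U+\sigma)^3r_a^3}{3V'^3}.
$$
The right side is at least $r_a^2/(2V')$, because $(V'-V)V'\ge\frac{16}3(U+\sigma)^3r_a$. ∎

**Proof of Lemma 6.** We use the tangent score from robust location estimation (Huber, 1964). Fix $0<\omega<\pi/U$. Let $\psi$ be a bounded nondecreasing $C^2$ function, with bounded first and second derivatives, that equals $\omega\tan(\omega x/2)$ on $[-U,U]$. On that interval,
$$
\psi'-\psi^2/2=\omega^2/2.\tag{9}
$$

Let $w$ attain $G(d)$ and put $\lambda:=W_b\Delta_b$. For small $\epsilon$, define
$$
f_{a^*}:=\ln(1+\lambda\psi/w_{a^*}),\qquad f_b:=\ln(1-\lambda\psi/w_b),
$$
and $f_a:=0$ for the other arms. All implied constants below depend only on $\psi$, $U$ and $d$.

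By Taylor's theorem, adding noise from $\mathcal S$ changes the expectations of $\psi$ and $\psi^2$ by $O(\sigma^2)$. Since $\psi$ is nondecreasing and $\theta_b=0$,
$$
\sum_aw_aQ_ae^{f_a}-1=\lambda(Q_{a^*}\psi-Q_b\psi)\le O(\epsilon\sigma^2).
$$

Let $B$ be the latent shift under $P$. Then
$$
P_{a^*}\psi-P_b\psi=\Delta_b\,\mathbb E\psi'(B)+O(\sigma^2+\epsilon^2),\qquad P_a\psi^2=\mathbb E\psi(B)^2+O(\sigma^2+\epsilon).
$$
Expanding the logarithms to second order, and using $1/w_{a^*}+1/w_b=1/W_b$, gives
$$
\sum_aw_aP_af_a=W_b\Delta_b^2\,\mathbb E\big[\psi'(B)-\psi(B)^2/2\big]+O(\epsilon\sigma^2+\epsilon^3).
$$

By (F1) and (9), $\mathrm{KL}_w(P\|Q)\ge\omega^2G(\Delta)-o(\epsilon^2)$, uniformly in $P$ and $Q$. Since $G(\Delta)=\epsilon^2G(d)$, the limit superior in the lemma is at most $1/\omega^2$. Let $\omega\uparrow\pi/U$. ∎

## D Lower Bounds – Details

**Proof of Lemma 7.** We first move the mean of a single variable $\xi$ with law in $\mathcal S$. Let $M$ be the least positive integer with $\mathbb P(|\xi|>M)\le\eta$. On the event $|\xi|>M$, replace $\xi$ by its conditional mean on that event. The resulting variable $\xi'$ is bounded, and its law is in $\mathcal S$ by Jensen's inequality.

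Let $\xi^r$ equal $\xi'$ with probability $1-\eta$, and $r/\eta$ otherwise. It has mean $r$, and its law is within total variation $2\eta$ of the law of $\xi$.

We claim that $\operatorname{Law}(\xi^r-r)\in\mathcal S$ for all sufficiently small $|r|$. For $|r|\le1$ these variables have a common bound $M'$, so the defining inequality holds for $|\lambda|\ge2M'/\sigma^2$. The function
$$
(\lambda,r)\mapsto\lambda^{-2}\ln\mathbb Ee^{\lambda(\xi^r-r)},
$$
extended by half the variance at $\lambda=0$, is continuous. At $r=0$ it is strictly below $\sigma^2/2$ for every $\lambda$, because $\mathbb Ee^{\lambda\xi^0}\le(1-\eta)e^{\lambda^2\sigma^2/2}+\eta$ and $\operatorname{Var}\xi^0\le(1-\eta)\sigma^2$. Compactness of $\{|\lambda|\le2M'/\sigma^2\}$ proves the claim.

Now take an elementary profile in $\mathcal E(\theta)$, with mean vector $\mu$ and noise variables $\xi_a$. For $h\in(0,1)$ put
$$
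\mu^h_a:=(1-h)\mu_a+hU\,\mathbb 1[a=b].
$$
These means lie in $[-U,U]$. Their gap vector is $\theta^h_a=(1-h)\theta_a+hU\,\mathbb 1[a\ne b]$. It does not depend on the shift, and its only zero is at $b$.

Let $r_a:=\mu^h_a-\mu_a$. Give arm $a$ the law of $\mu_a+\xi_a^{r_a}$ if $\operatorname{Law}(\xi_a^{r_a}-r_a)\in\mathcal S$, and the law of $\mu^h_a+\xi_a$ otherwise. This defines a measurable map from $\mathcal E(\theta)$ to $\mathcal E(\theta^h)$.

Apply the map to each component of $Q$ to obtain $Q'\in\mathcal P(\theta^h)$. By the claim and dominated convergence, the weight of the components that use the second option tends to zero as $h\to0$. Choose $h$ so that this weight is at most $\eta$. ∎

**Proof of Theorem 8.** Fix $P\in\operatorname{mix}\mathcal C$. The stationary instance $P$ arises by drawing a sequence in $\mathcal C$ i.i.d. before play begins. The supremum in the theorem is therefore at least $\mathbb E_P[\tau]$, which we may assume to be finite.

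Let $E_T:=\{\tau\le T,\ \tilde a=a^*\}$, so that $\lim_T\mathbb P_P(E_T)\ge1-\delta$. Take $\theta\in\operatorname{Alt}(a^*)$ and $Q\in\mathcal P(\theta)$. Lemma 7 and a round-by-round coupling give
$$
\mathbb P_Q(E_T)\le\mathbb P_{Q'}(E_T)+3T\eta\le\delta+3T\eta.
$$
As $\eta$ is arbitrary, $\mathbb P_Q(E_T)\le\delta$.

We now follow Kaufmann et al. (2016). Let $N_a$ count the pulls of arm $a$ up to time $\tau$. The chain rule for the history up to $\min\{\tau,T\}$, followed by data processing, gives
$$
\sum_a\mathbb E_P[N_a]\,\mathrm{KL}(P_a\|Q_a)\ge\mathrm{kl}\big(\mathbb P_P(E_T),\mathbb P_Q(E_T)\big),
$$
with the convention $0\cdot\infty=0$. Let $T\to\infty$ and put $w_a:=\mathbb E_P[N_a]/\mathbb E_P[\tau]$. Then
$$
\mathbb E_P[\tau]\,\mathrm{KL}_w(P\|Q)\ge\mathrm{kl}(1-\delta,\delta).
$$

The weights $w$ do not depend on $Q$. Mixing in a fraction $\varepsilon$ of the uniform distribution makes them positive and multiplies $\mathrm{KL}_w$ by at least $1-\varepsilon$. Hence $\mathbb E_P[\tau]\,\Gamma(P)\ge\mathrm{kl}(1-\delta,\delta)$. Take the supremum over $P$. ∎

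**A common alternative.** The last two proofs use the following vector. Given positive weights $w$, let $b\ne a^*$ minimise $W_b\Delta_b^2$. Set
$$
\lambda_{a^*}=\lambda_b:=\frac{w_b\Delta_b}{w_{a^*}+w_b},\qquad\lambda_a:=\Delta_a\ \text{ for the other arms}.
$$
Then $\lambda\in[0,\Delta_{\max}]^K$ and $\lambda-\min_a\lambda_a\in\operatorname{Alt}(a^*)$. Moreover,
$$
\sum_aw_a(\lambda_a-\Delta_a)=0,\qquad\tfrac12\sum_aw_a(\lambda_a-\Delta_a)^2=\tfrac12W_b\Delta_b^2\le G(\Delta).\tag{10}
$$

**Proof of Lemma 9.** *Step 1: a family on a grid.* Let $x_j:=-U+js$ for $0\le j\le m$. Draw a latent index $I$ with probabilities
$$
q_0=q_m=\frac{1-\eta}2,\qquad q_j=\frac{\eta}{m-1}\quad(0<j<m).
$$
Let $B:=-U+\eta s$ if $I=0$, let $B:=U-\eta s$ if $I=m$, and let $B:=x_I$ otherwise. Put $k_j:=q_0+\dots+q_j-j/m$.

For $|h|\le\Delta_{\max}=\eta s/(4m)$, define $\Xi_h$ as follows. Given $I=j$, it equals $x_j+s$ with probability $p_j^+$, equals $x_j-s$ with probability $p_j^-$, and equals $x_j$ otherwise. The probabilities are
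$$
p_0^+=\eta+\frac hs,\qquad p_m^-=\eta-\frac hs,\qquad p_0^-=p_m^+=0,
$$
$$
p_j^+=\frac14+\frac{h\,k_j}{sq_j},\qquad p_j^-=\frac14+\frac{h\,(k_j-q_j)}{sq_j}\qquad(0<j<m).
$$
They lie in $[0,\frac12]$, because $|k_j|\le1$, $|k_j-q_j|\le1$, $|h|\le\eta s$, and $|h|\le sq_j/4$ for interior $j$.

Given $I$, the variable $\Xi_h$ has mean $B+h\in[-U,U]$ and lies in an interval of length $2s$. It is therefore conditionally $s^2$-sub-Gaussian.

*Step 2: only the endpoint masses depend on $h$.* The net flow of probability from $x_j$ to $x_{j+1}$ is $q_jp_j^+-q_{j+1}p_{j+1}^-$. Since $k_0=q_0$ and $k_m=0$, its $h$-dependent part is
$$
\frac hs\,(k_j-k_{j+1}+q_{j+1})=\frac h{sm}=\frac h{2U}\qquad\text{for every }0\le j<m.
$$
So the interior masses of $\Xi_h$ do not depend on $h$. The masses at $\pm U$ are $\kappa\pm h/(2U)$, for a constant $\kappa\ge(1-\eta)^2/2$.

The function $h\mapsto\mathrm{KL}(\Xi_h\|\Xi_{h'})$ vanishes at $h'$, together with its derivative. Its second derivative is
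$$
\frac1{4U^2}\left(\frac1{\kappa+h/(2U)}+\frac1{\kappa-h/(2U)}\right)\le\frac1{U^2(2\kappa-|h|/U)}\le\frac1{V_1},
$$
where $V_1:=(1-3\eta)U^2$. Hence $\mathrm{KL}(\Xi_h\|\Xi_{h'})\le(h-h')^2/(2V_1)$.

*Step 3: the remaining noise.* Let $V_2:=\sigma^2-s^2$ and $\rho:=V_1/(V_1+V_2)$. Let $\Lambda_h$ be the law of the sum of $\Xi_{\rho h}$ and an independent $\mathcal N((1-\rho)h,V_2)$ variable. Given $I$, this sum has mean $B+h$ and is $\sigma^2$-sub-Gaussian. By data processing,
$$
\mathrm{KL}(\Lambda_h\|\Lambda_{h'})\le\frac{(h-h')^2}2\left(\frac{\rho^2}{V_1}+\frac{(1-\rho)^2}{V_2}\right)=\frac{(h-h')^2}{2(V_1+V_2)}.
$$
If $V_2=0$, the Gaussian term is absent and the same bound holds.

Take $P:=(\Lambda_{-\Delta_a})_a\in\mathcal P(\Delta)$. For any $w$, the profile $Q:=(\Lambda_{-\lambda_a})_a$ lies in $\mathcal P(\lambda-\min_a\lambda_a)$. By (10), $\Gamma(P)\le G(\Delta)/(V_1+V_2)$. ∎

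**Proof of Lemma 10.** Fix $0<R<U$, and let $B$ have density $\nu(x)=R^{-1}\cos^2(\pi x/(2R))$ on $[-R,R]$. Then $\sqrt\nu$ is Lipschitz on $\mathbb R$, and $\int_{-R}^R(\nu')^2/\nu=\pi^2/R^2$. Let $P_a$ be the law of $B-\Delta_a$, with no noise.

Given $w$, put $h_a:=\lambda_a-\Delta_a$. Let $B'$ have density $\sum_aw_a\nu(\cdot-h_a)$, and let $Q_a$ be the law of $B'-\lambda_a$. Once $R+2\Delta_{\max}\le U$, we have $P\in\mathcal P(\Delta)$ and $Q\in\mathcal P(\lambda-\min_a\lambda_a)$.

Write $F_a:=\nu(x-h_a)$ and $\bar F:=\sum_aw_aF_a$. Translating arm $a$ by $\lambda_a$ gives
$$
\mathrm{KL}_w(P\|Q)=\int E(x)\,dx,\qquad E(x):=\sum_aw_aF_a\ln\frac{F_a}{\bar F}\ge0.
$$

For fixed $|x|<R$, a Taylor expansion and (10) give
$$
E(x)\le G(\Delta)\,\frac{\nu'(x)^2}{\nu(x)}+o(\epsilon^2),
$$
uniformly in $w$. For fixed $|x|>R$, we have $E(x)=0$ when $\epsilon$ is small.

It remains to dominate $E/\epsilon^2$. The numbers $\sqrt{F_a}$ differ from one another by at most $\zeta=C\epsilon$, where $C$ depends only on $R$ and $d$. Let $M$ be the largest of them.

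- If $M\le2\zeta$, then $E\le\bar F\ln(M^2/\bar F)\le M^2\le4\zeta^2$.
- If $M>2\zeta$, then $E\le\sum_aw_a(F_a-\bar F)^2/\bar F\le(2M\zeta)^2/(M/2)^2=16\zeta^2$.

Also, $E$ vanishes outside $[-U,U]$. The reverse Fatou lemma therefore applies along any choice of weights $w=w(\epsilon)$, and yields $\limsup\Gamma(P)/G(\Delta)\le\pi^2/R^2$. Since $T^*(\Delta)\ge1/\Gamma(P)$, letting $R\uparrow U$ completes the proof. ∎
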